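# Sharp Smoothness Thresholds for Debiasing Functionals of Conditional Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional ranks and generated controls are built from estimated conditional distribution functions. We determine how much smoothness root-$n$ inference requires in smooth GMM problems with such first steps. Let the conditional CDF and its representer have Hölder smoothness $s$ in $d$ covariates and $\beta\ge1$ in the outcome. If the covariate density is also $s$-smooth, we obtain the oracle linear representation, asymptotic normality and consistent standard errors whenever $s>d/(4-1/\beta)$. If that density is only bounded above and below, we obtain them whenever $s>d/(4-2/\beta)$. Lower bounds for conditional rank-rank regression show that neither threshold can be reduced. With merely bounded outcome densities, the thresholds are $d/3$ and $d/2$. The first is attained by a smoother that localizes more tightly in the covariates at finer scales of the outcome. The estimator needs no fitted representer and no assumption on an interaction remainder.

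## 1. Introduction

Conditional distribution functions are the first step in control-function estimation (Imbens and Newey, 2009), conditional rank-rank regression (Chernozhukov et al., 2024) and weighted-average quantile regression (Chetverikov, Liu and Tsyvinski, 2025). In each case the target averages over the covariates, so it may be estimable at the parametric rate even when the first step is not.

Escanciano and Gazzei (2026), henceforth EG, develop a general theory for such parameters, building on Chernozhukov et al. (2022). Their Theorem 3 shows that a cross-fitted locally robust GMM estimator is asymptotically equivalent to its oracle version. It assumes that the fitted score is consistent and that two remainders are negligible. Their rate condition for the nonlinear remainder asks for a CDF error of order $o_P(n^{-1/4})$. The optimal rate for an $s$-smooth regression on $d$ covariates is $n^{-s/(2s+d)}$ (Stone, 1982), so this route requires $s>d/2$. Their bounds for the interaction remainder also require a conditional-density rate or control of an integration error.

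When the first step is a regression, the limits of inference are well understood. For doubly robust functionals with equally smooth nuisances, the threshold is $d/4$ (Robins et al., 2008, 2009), and no smoothness of the covariate density is needed to attain it (Liu et al., 2017). Double cross-fitting attains it for the expected conditional covariance (Newey and Robins, 2018; McClean et al., 2024). Higher-order corrections for nonlinear problems have recently been developed by Bonhomme et al. (2026), Zhang, Liu and Zhang (2026), and in arXiv:2612.28523. Existing limit theory for conditional rank-rank regression, apart from EG, uses distribution regression or another root-$n$ first step (Chernozhukov et al., 2024; Wang, Feng and Wang, 2026). To our knowledge, the threshold for this parameter has not been determined.

It is not $d/4$. With a CDF first step, the interaction remainder integrates the representer error against the *differential* of the CDF error. Errors that oscillate quickly in the outcome therefore produce more bias than the product of their sizes. The same oscillations involve only pairs of observations with nearly equal outcomes, and such pairs contribute little variance. The threshold balances these two effects.

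This paper has three main results. First, for smooth moments we obtain the conclusions of EG's Theorem 3, with consistent variance estimation, under the primitive condition

$$s>s_{\rm S}:=\frac{d}{4-1/\beta}$$

when the covariate density is $s$-smooth. Any preliminary learner with error $o_P(n^{-1/6})$ may be used, and one always exists. Second, without smoothness of the covariate density, we obtain the same conclusions when

$$s>s_{\rm U}:=\frac{d}{4-2/\beta}.$$

Third, both thresholds are sharp. Thus, in contrast with the regression case, smoothness of the covariate density changes the region in which root-$n$ inference is possible.

| Threshold for $s$ | $\beta=1$ | $\beta=2$ | $\beta\to\infty$ |
|---|---|---|---|
| An $o_P(n^{-1/4})$ first step | $d/2$ | $d/2$ | $d/2$ |
| This paper, unrestricted covariate density | $d/2$ | $d/3$ | $d/4$ |
| This paper, smooth covariate density | $d/3$ | $2d/7$ | $d/4$ |

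Several ingredients are borrowed. Estimating Taylor terms by U-statistics follows Bickel and Ritov (1988), Birgé and Massart (1995) and Robins et al. (2008); see Chang and Kuchibhotla (2026) for Banach spaces. The product form of the smoothing bias is the small-bias property of Newey, Hsieh and Robins (2004). The series for an inverse Gram matrix comes from Liu et al. (2017). Selecting frequencies by their variance cost appears in Donoho and Nussbaum (1990) and Robins et al. (2008). The lower bounds use random-sign mixtures (Ingster and Suslina, 2003) and moment matching, which Aronow and Lopatto (2026) apply to variance estimation under a rough design. Our contribution is the coupling of outcome and covariate resolutions in the CDF smoother, and the thresholds that result.

Section 2 gives the setting and examples. Section 3 constructs the smoothers, and Section 4 contains the asymptotic theory and lower bounds. Proofs are in the Appendix.

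## 2. Setting and Motivating Examples

We observe $n$ independent copies of $W=(Y,X,Z)\sim P$. The covariate $X\in[0,1]^d$ has density $f$, and $Y=(Y_1,\dots,Y_J)\in[0,1]^J$. Unbounded outcomes can be mapped into $[0,1]$ without changing their ranks. The first step $\gamma_0$ has components $\gamma_{0,j}(t,x)=P(Y_j\le t\mid X=x)$. The parameter $\theta_0\in\Theta\subset\mathbb R^q$ solves the $p\ge q$ equations

$$\mathbb E[g(W,\zeta_0(X))]=0,\qquad \zeta_0(x)=(\gamma_0(\cdot,x),\theta_0).$$

Let $\mathcal Z$ be the set of $\zeta=(F_1,\dots,F_J,\theta)$ with Borel $F_j:[0,1]\to[0,1]$ and $\theta\in\Theta$. We regard $\zeta$ as a function on the disjoint union $\mathbb T$ of $J$ intervals and $q$ points. For a signed measure $\mu$, write $\mu[h]=\int h\,d\mu$, and let $\|\mu\|$ be its total variation. Conditions on vectors apply componentwise, and all maps are assumed measurable. Fix a constant $R$.

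**Assumption 1 (Moment function).** (i) For each $w$ and $\zeta\in\mathcal Z$ there are a signed measure $g^{(1)}(w,\zeta)$ on $\mathbb T$ and a symmetric signed measure $g^{(2)}(w,\zeta)$ on $\mathbb T^2$ such that, whenever $\zeta+h\in\mathcal Z$,

$$\big|g(w,\zeta+h)-g(w,\zeta)-g^{(1)}(w,\zeta)[h]-\tfrac12g^{(2)}(w,\zeta)[h,h]\big|\le\bar g(w)\|h\|_\infty^3,$$

$$\big\|g^{(1)}(w,\zeta+h)-g^{(1)}(w,\zeta)-g^{(2)}(w,\zeta)[h,\cdot]\big\|\le\bar g(w)\|h\|_\infty^2.$$

The envelope $\bar g$ also bounds $|g|$, $\|g^{(1)}\|$ and $\|g^{(2)}\|$, and $\mathbb E[\bar g(W)^4\mid X]\le R$.

(ii) $\Theta$ is compact and convex and contains the ball of radius $1/R$ around $\theta_0$. On $\Theta$, $\|\mathbb E g(W,\gamma_0(\cdot,X),\theta)\|\ge\|\theta-\theta_0\|/R$.

Part (ii) implies that the population Jacobian $J_0$ has full column rank. Let $\nu_{j,x}$ be the restriction of $\mathbb E[g^{(1)}(W,\zeta_0(X))\mid X=x]$ to the $j$th interval. The representer of EG and its conditional mean are

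$$\alpha_{0,j}(y,x)=\nu_{j,x}([y,1]),\qquad \bar\alpha_j(x)=\int\alpha_{0,j}(y,x)\,\gamma_{0,j}(dy,x)=\nu_{j,x}[\gamma_{0,j}(\cdot,x)].$$

Their first-step influence function and oracle score are

$$\phi_0(W)=\sum_j\{\alpha_{0,j}(Y_j,X)-\bar\alpha_j(X)\},\qquad \psi_0(W)=g(W,\zeta_0(X))+\phi_0(W).$$

The Hölder norm $\|\cdot\|_{C^s}$ bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest ones. In particular, $C^1$ means Lipschitz.

**Assumption 2 (Smoothness).** $1/R\le f\le R$ and $\gamma_{0,j}(0,x)=0$. For some $s>0$ and $\beta\ge1$, each $u\in\{\gamma_{0,j},\alpha_{0,j}:j\le J\}$ satisfies

$$\sup_y\|u(y,\cdot)\|_{C^s}\le R,\qquad \sup_x\|u(\cdot,x)\|_{C^\beta}\le R.$$

**Assumption 3 (Design).** One of the following holds:

- (S) $\|f\|_{C^s}\le R$ and $s>s_{\rm S}$;
- (U) $s>s_{\rm U}$.

**Example 1 (Control functions).** Let $Y_1$ be an endogenous regressor and $X$ the instruments. The moment $g=\varrho(w,F_1(y_1),\theta)$ satisfies Assumption 1(i) if $\varrho$ and its first three derivatives in the control and in $\theta$ have a suitable envelope. A simple case is the slope of an outcome $Y_2$ on the control:

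$$g=y_2\{F_1(y_1)-1/2\}-\theta/12.\tag{1}$$

This moment is affine in the control, so it is doubly robust in the sense of EG. △

**Example 2 (Conditional rank-rank regression).** Here

$$g=F_1(y_1)F_2(y_2)-1/4-\theta/12,\tag{2}$$

and $\alpha_{0,1}(y,x)=\mathbb E[\gamma_{0,2}(Y_2,X)\mathbf 1\{y\le Y_1\}\mid X=x]$, with $\alpha_{0,2}$ defined symmetrically. For $\beta=1$, the outcome-smoothness condition asks only that the two conditional marginal densities be bounded. They may vanish or be discontinuous. △

**Example 3 (Conditional $L$-functionals).** For a weight $\omega$ with two bounded derivatives,

$$\int_0^1F^{-1}(u)\omega(u)\,du=\int_0^1\Omega(F(t))\,dt,\qquad \Omega(u)=\int_u^1\omega.$$

Smooth transformations of the right side satisfy Assumption 1(i). This includes regressions of Gini welfare measures and of $L$-moments. △

## 3. First-Step Smoothing

Fix an integer $D\ge\max(s,\beta)$. For $N$ a power of $2^d$, divide $[0,1]^d$ into $N$ equal cubes, and write $x\sim x'$ for points in the same cube. Let $z(x)$ be a fixed orthonormal basis of the polynomials of degree at most $2D$ on the unit cube, evaluated at the rescaled position of $x$ in its own cube. The Lebesgue projection onto piecewise polynomials has kernel

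$$\Pi_N(x,x')=N\mathbf 1\{x\sim x'\}z(x)^\top z(x').$$

Let $Q_k$ be the analogous projection in the outcome, on $2^k$ intervals, with $Q_{-1}=0$. Put

$$\Delta_k=Q_k-Q_{k-1},\qquad \kappa_k(t,y)=(\Delta_k\mathbf 1\{\cdot\le t\})(y).$$

### 3.1 Smooth covariate density

Under (S), take $N\asymp n/\log^5n$, $N_k=2^{d\lfloor k/d\rfloor}N$ and $\bar k=\lceil\log_2n\rceil$. The relation $\sim$ will always refer to the base resolution $N$. Set $c(x)=1$ and

$$\mathcal G(x,w')=\Pi_N(x,x'),\qquad \mathcal B_j(t,x,w')=\sum_{k=0}^{\bar k}\Pi_{N_k}(x,x')\,\kappa_k(t,y_j').\tag{3}$$

The function $\kappa_k(t,\cdot)$ is supported on an interval of length at most $2^{1-k}$. It can therefore be paired with about $2^kN$ covariate cells at the variance cost of $N$ cells. Most levels use far more cells than there are observations. For the analysis, define

$$a=\min(s/d,1/2),\qquad e=\frac{a(2\beta-1)}{\beta-a}.$$

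### 3.2 Unrestricted covariate density

Under (U), define $a=\min(s/d,1)$ and $e=a(2-1/\beta)$. Take $N\asymp n^{1-\delta}$ with $0<\delta<1-1/(2e)$. Set $c(x)=z(x)$ and

$$\mathcal G(x,w')=N\mathbf 1\{x\sim x'\}z(x')z(x')^\top,\qquad \mathcal B_j(t,x,w')=N\mathbf 1\{x\sim x'\}z(x')\mathbf 1\{y_j'\le t\}.\tag{4}$$

In both cases Assumption 3 gives $1/2<e\le2a$.

### 3.3 Bias and first-step influence function

Collect the kernels in $\mathcal K=(\mathcal G,\mathcal B)$. Their mean and the smoothed CDF are

$$\eta(x)=\mathbb E\mathcal K(x,W)=(G(x),b(\cdot,x)),\qquad \bar\gamma_j(t,x)=c(x)^\top G(x)^{-1}b_j(t,x).$$

The first-order effect of an observation $w'$, acting through $\bar\gamma$, is

$$\chi_0(w')=\sum_j\mathbb E\,\nu_{j,X}\Big[c(X)^\top G(X)^{-1}\{\mathcal B_j(\cdot,X,w')-\mathcal G(X,w')G(X)^{-1}b_j(\cdot,X)\}\Big].$$

Throughout, $C$ denotes constants that depend on neither $n$ nor $P$.

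**Lemma 1 (Smoothing).** *Under Assumptions 1–3, for large $n$:*

*(i) Each scalar entry of $\mathcal K(x,W)$ vanishes unless $X\sim x$, has mean bounded by $C$, and has second moment at most $v:=CN\log^2n$. Also $\|G(x)^{-1}\|\le C$.*

*(ii) $\|\bar\gamma-\gamma_0\|_\infty\le CN^{-a}=o(n^{-1/4})$.*

*(iii) $|\mathbb E\,\nu_{j,X}[(\bar\gamma_j-\gamma_{0,j})(\cdot,X)]|\le C(N^{-e}\log n+n^{-1})=o(n^{-1/2})$.*

*(iv) $\|\chi_0-\phi_0\|_{L^2(P)}\le CN^{-a}\log n$.*

Part (iii) takes the place of an assumption on the interaction remainder. By part (iv), the smoother generates the influence function without a separate estimate of the representer.

## 4. Asymptotic Theory

### 4.1 Cross-fitted estimation

Divide the sample into a fixed number $L\ge2$ of folds $I_\ell$, of sizes $n_\ell\asymp n$. From the observations outside $I_\ell$, compute $\hat\zeta_\ell(x)=(\hat\gamma_\ell(\cdot,x),\tilde\theta_\ell)\in\mathcal Z$ and an estimate $\hat G_\ell$ of $G$. Let $m=2$ under (S) and $m=\lceil1/\delta\rceil$ under (U). We require

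$$\int\|\hat\zeta_\ell(x)-\zeta_0(x)\|_\infty^3f(x)\,dx+\sup_x\|I-\hat G_\ell(x)^{-1}G(x)\|^{m+1}=o_P(n^{-1/2}).\tag{5}$$

This places no further restriction on the model.

**Lemma 2 (Preliminary estimators).** *Under Assumptions 1–3, the following choices satisfy (5). Take $N'\asymp n^{2/3}/\log^2n$ cubes. Let $\hat\gamma_\ell$ be the least-squares regression of $\mathbf 1\{Y_j\le t\}$ on the polynomial basis within these cubes, truncated to $[0,1]$. Let $\tilde\theta_\ell$ minimize the norm of the plug-in training moment. Let $\hat G_\ell(x)$ be the training average of $\Pi_{N'}(x,X_i)$ under (S), and of $\mathcal G(x,W_i)$ under (U).*

Let $\hat g_\ell(w,\cdot)$ be the quadratic Taylor polynomial of $g(w,\cdot)$ at $\hat\zeta_\ell(x)$. For a generic argument $\tilde\eta=(\tilde G,\tilde b)$, define

$$\Gamma_\ell(x,\tilde\eta)=c(x)^\top\sum_{r=0}^m\{I-\hat G_\ell(x)^{-1}\tilde G\}^r\hat G_\ell(x)^{-1}\tilde b,\qquad T_{\ell,\theta}(w,\tilde\eta)=\hat g_\ell\big(w,\Gamma_\ell(x,\tilde\eta),\theta\big).$$

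The function $T_{\ell,\theta}$ is a polynomial in $\tilde\eta$ of degree at most $2m+2$. For any polynomial $T(w,\tilde\eta)=\sum_rT_r(w)[\tilde\eta,\dots,\tilde\eta]$ whose coefficients $T_r(w)$ are symmetric signed measures, put

$$\mathbb U_\ell[T]=\sum_r\ \underset{i_0,\dots,i_r\in I_\ell\ \text{distinct}}{\operatorname{average}}\ T_r(W_{i_0})\big[\mathcal K(X_{i_0},W_{i_1}),\dots,\mathcal K(X_{i_0},W_{i_r})\big].$$

The corrected sample moment and the estimator are

$$\hat\psi(\theta)=\sum_\ell\frac{n_\ell}n\,\mathbb U_\ell[T_{\ell,\theta}],\qquad \hat\theta\in\arg\min_{\|\theta-\tilde\theta_1\|\le n^{-1/6}}\hat\psi(\theta)^\top\hat\Upsilon\hat\psi(\theta),$$

where the symmetric matrix $\hat\Upsilon$ converges in probability to a positive definite $\Upsilon$. If some $\hat G_\ell(x)$ is singular, set $\hat\theta=\tilde\theta_1$. Under (S), the construction depends on $(s,\beta)$ only through the upper bound $D$.

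### 4.2 Asymptotic linearity

**Proposition 1 (Sample moment).** *Under Assumptions 1–3 and (5),*

$$\hat\psi(\theta_0)=\frac1n\sum_{i=1}^n\psi_0(W_i)+o_P(n^{-1/2}),\qquad \sup_{\|\theta-\theta_0\|\le2n^{-1/6}}\|\partial_\theta\hat\psi(\theta)-J_0\|=o_P(1).$$

### 4.3 Asymptotic normality and variance estimation

Let $A_0=(J_0^\top\Upsilon J_0)^{-1}J_0^\top\Upsilon$ and $V=A_0\mathbb E[\psi_0\psi_0^\top]A_0^\top$. For $i\in I_\ell$, let $\mathcal N_i=\{i'\in I_\ell:X_{i'}\sim X_i\}$. With $\iota(y)=(\mathbf 1\{y_j\le\cdot\})_{j\le J}$, define

$$\hat s_i=g(W_i,\hat\zeta_\ell(X_i))+\frac1{|\mathcal N_i|}\sum_{i'\in\mathcal N_i}g^{(1)}(W_{i'},\hat\zeta_\ell(X_{i'}))\big[\iota(Y_i)-\hat\gamma_\ell(\cdot,X_{i'})\big].$$

Here and below, a direction involving only CDFs has zero $\theta$-component. Form $\hat A$ from $\partial_\theta\hat\psi(\hat\theta)$ and $\hat\Upsilon$, and let $\hat V=\hat A\,(n^{-1}\sum_i\hat s_i\hat s_i^\top)\hat A^\top$.

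**Theorem 1 (Asymptotic normality).** *Suppose Assumptions 1–3 hold. Use the preliminary estimators of Lemma 2, or any others satisfying (5). Then*

$$\sqrt n(\hat\theta-\theta_0)=-A_0\frac1{\sqrt n}\sum_{i=1}^n\psi_0(W_i)+o_P(1).\tag{6}$$

*Moreover, $\sqrt n(\hat\theta-\theta_0)\rightsquigarrow N(0,V)$ and $\hat V\to_PV$. With the estimators of Lemma 2 and a fixed weighting matrix, (6) holds uniformly over the laws satisfying the assumptions with given constants.*

The influence function and variance are those of EG's Theorem 3, so the weaker smoothness requirement has no first-order cost.

### 4.4 Necessity of the thresholds

Consider moment (1) or (2), with $\Theta=[-1,1]$ and $R$ sufficiently large. Let $\mathcal P_{\rm U}$ be the set of laws satisfying Assumptions 1 and 2. Let $\mathcal P_{\rm S}$ be the subset with $\|f\|_{C^s}\le R$. The infima below range over all estimators.

**Theorem 2 (Lower bounds).** *(i) For some $c_1>0$,*

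$$\liminf_n\ \inf_{\check\theta}\ \sup_{P\in\mathcal P_{\rm S}}P\big(|\check\theta-\theta_0|\ge c_1n^{-\lambda}\big)\ge\frac14,\qquad \lambda=\frac{(4-2/\beta)s}{d+(4-3/\beta)s}.$$

*Here $\lambda<1/2$ exactly when $s<s_{\rm S}$. At $s=s_{\rm S}$, no estimator satisfies (6) uniformly over $\mathcal P_{\rm S}$. Both conclusions hold even if $X$ is known to be uniform.*

*(ii) For every integer $K\ge2$ there is $c_K>0$ such that*

$$\liminf_n\ \inf_{\check\theta}\ \sup_{P\in\mathcal P_{\rm U}}P\big(|\check\theta-\theta_0|\ge c_Kn^{-(1+1/K)(2-1/\beta)s/d}\big)\ge\frac14.$$

*Hence no estimator is uniformly root-$n$ consistent over $\mathcal P_{\rm U}$ when $s<s_{\rm U}$.*

For these moments, the oracle representation is therefore attainable uniformly over $\mathcal P_{\rm S}$ if and only if $s>s_{\rm S}$. Moment (1) shows that double robustness does not lower the threshold. Part (ii) shows that a procedure valid for all covariate densities bounded above and below cannot reach the range $s_{\rm S}<s<s_{\rm U}$.

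### 4.5 Application

**Example 2, continued.** Take $\beta=1$ and five covariates, the dimension of EG's main simulation. Suppose the CDFs, representers and covariate density have two bounded derivatives in $x$. Since $2<5/2$, an $o_P(n^{-1/4})$ first step is not available uniformly. Since $2>5/3$, Theorem 1 still gives

$$\sqrt n(\hat\theta-\theta_0)\rightsquigarrow N(0,144\,\mathbb E\psi_0^2).$$

If smoothness of the covariate density is dropped, Theorem 2(ii) rules out uniform root-$n$ consistency. △

## 5. Conclusions

For smooth moments of conditional distributions, the remainder assumptions behind oracle inference can be replaced by smoothness conditions that are sharp for rank-rank regression and for a control-function slope. The thresholds depend on regularity in the outcome and on the covariate density.

The results do not cover every moment allowed by EG's high-level conditions. Individual quantiles, outcomes with atoms, and counterfactuals with an externally specified covariate law fall outside Assumptions 1 and 2. The boundary $s=s_{\rm U}$ and covariate densities of intermediate smoothness remain open. We have not studied finite-sample performance.

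## Appendix A. Proofs of the Smoothing Results

Let $\Pi^f$ be the $L^2(f\,dx)$ projection onto the range of $\Pi_N$. The operators $\Pi_N$, $\Pi^f$ and $Q_k$ act cell by cell, reproduce polynomials, and are uniformly bounded on $L^\infty$. Taylor's theorem therefore gives approximation errors $CN^{-a}$ in $x$ for $C^s$ functions and $C2^{-k\beta}$ in $y$ for $C^\beta$ functions. Projections in $x$ commute with $\Delta_k$ and $\partial_y$, and they preserve uniform $C^\beta$ bounds in $y$ up to a constant.

For functions on $[0,1]$ with bounded $C^1$ norms,

$$\Big|\int u_1\,du_2-\int\tilde u_1\,d\tilde u_2\Big|\le C\big(\|u_1-\tilde u_1\|_\infty+\|u_2-\tilde u_2\|_\infty\big).\tag{7}$$

To see this, write the difference as $\int(u_1-\tilde u_1)\,du_2+\int\tilde u_1\,d(u_2-\tilde u_2)$ and integrate the second term by parts.

**Lemma 3.** *(i) If $u_1,u_2$ have $C^\beta[0,1]$ norms at most $C$ and supremum norms at most $\varepsilon$, then*

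$$\Big|\int\Delta_ku_1\cdot\Delta_k\partial_yu_2\,dy\Big|\le C2^k\min(\varepsilon,2^{-k\beta})^2.$$

*(ii) Under Assumption 2, $\|\bar\alpha_j-\Pi_N\bar\alpha_j\|_\infty\le CN^{-a}$.*

***Proof.*** (i) Boundedness and polynomial reproduction give $\|\Delta_ku_1\|_\infty\le C\min(\varepsilon,2^{-k\beta})$ and $\|\Delta_k\partial_yu_2\|_\infty\le C2^{-k(\beta-1)}$. For $\beta=1$, the latter uses only boundedness of $\partial_yu_2$. The kernel of $\Delta_k$ has supremum and total variation at most $C2^k$ in either argument. Integration by parts thus gives the further bound $\|\Delta_k\partial_yu_2\|_\infty\le C2^k\varepsilon$. Multiplying proves the claim.

(ii) On one cube, let $\tilde\alpha$ and $\tilde\gamma$ be the projections in $x$ of $\alpha_{0,j}$ and $\gamma_{0,j}$ onto polynomials of degree at most $D$. They have errors at most $CN^{-a}$ and bounded $C^1$ norms in $y$. By (7), $\bar\alpha_j(x)$ is within $CN^{-a}$ of $\int\tilde\alpha(y,x)\tilde\gamma(dy,x)$. This is a polynomial of degree at most $2D$, which $\Pi_N$ reproduces. ∎

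***Proof of Lemma 1.*** We treat one outcome and omit $j$. For absolutely continuous $h$ with $h(0)=0$, Fubini's theorem gives $\nu_x[h]=\int\alpha_0(y,x)\partial_yh(y)\,dy$.

*Parts (i) and (ii) under (S).* For $k\ge1$, the indicator $\mathbf 1\{\cdot\le t\}$ is almost everywhere constant on all but at most one interval of level $k-1$. Hence $\kappa_k(t,\cdot)$ is supported on that interval, where it consists of two bounded polynomial pieces. Its supremum and total variation are at most $C$, and the same holds for $k=0$. The joint density of $(Y,X)$ is bounded, so

$$\mathbb E[\Pi_{N_k}(x,X)^2\kappa_k(t,Y)^2]\le CN_k2^{-k}\le CN.$$

Minkowski's inequality gives the second-moment bound. The support claim holds because the partitions are nested.

Put $S_k=(I-\Pi_{N_k})(f\gamma_0)$, so that $\|S_k\|_\infty\le CN_k^{-a}$. The function $(I-Q_{\bar k})\mathbf 1\{\cdot\le t\}$ is bounded and supported on an interval of length at most $1/n$. Consequently, uniformly in $(t,x)$,

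$$b(t,x)-f(x)\gamma_0(t,x)=-\sum_{k=0}^{\bar k}\int\kappa_k(t,y)\,\partial_yS_k(y,x)\,dy+O(1/n).\tag{8}$$

Integration by parts bounds the $k$th term by $CN_k^{-a}$, so (8) is $O(N^{-a})$. Also $G=\Pi_Nf=f+O(N^{-a})$. Parts (i) and (ii) follow.

*Parts (i) and (ii) under (U).* The kernels are bounded by $CN\mathbf 1\{x\sim x'\}$, and the eigenvalues of $G$ lie in $[1/R,R]$. Since $\bar\gamma=\Pi^f\gamma_0$, both parts follow.

We record a consequence of (i). Suppose $\mu(w)$ is a signed measure on the index set of $\mathcal K$ with $\|\mu(w)\|\le\bar g(w)\rho(x)$. The expected product of two entries of $\mathcal K$ is at most $v$ in absolute value within a cube and is zero across cubes. Expanding the square and applying Cauchy–Schwarz on each cube $\mathcal C$ gives

$$\Big\|\int\mu(w)[\mathcal K(x,\cdot)]\,dP(w)\Big\|_2^2\le Cv\sum_{\mathcal C}\Big(\int_{\mathcal C}\rho f\Big)^2\le C\log^2n\,\|\rho\|_2^2.\tag{9}$$

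*Part (iii) under (S).* Uniformly,

$$\bar\gamma-\gamma_0=\frac{b-f\gamma_0}{f}-\gamma_0\frac{G-f}{f}+O(N^{-2a}).$$

After applying $\mathbb E\nu_X$, the second term contributes $\int(I-\Pi_N)\bar\alpha\cdot(I-\Pi_N)f\,dx$. This is $O(N^{-2a})$ by Lemma 3(ii).

For the first term, use (8) and $\nu_x[\kappa_k(\cdot,y)]=\Delta_k\alpha_0(y,x)$. The operators $\Delta_k$ and $I-\Pi_{N_k}$ are commuting orthogonal projections, so the contribution is

$$-\sum_{k=0}^{\bar k}\iint\Delta_k(I-\Pi_{N_k})\alpha_0\cdot\Delta_k\partial_yS_k\,dy\,dx+O(1/n).$$

By Lemma 3(i) and $N_k\asymp2^kN$, the absolute value of the $k$th term is at most

$$C\min\{N^{-2a}2^{k(1-2a)},\ 2^{-k(2\beta-1)}\}.$$

Bound the minimum by the geometric mean with weight $(2\beta-1)/(2\beta-2a)\in(0,1]$ on its first argument. The powers of $2^k$ cancel, leaving $CN^{-e}$. Summing over $k$ proves (iii).

*Part (iii) under (U).* Orthogonality of $\Pi^f$ gives

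$$\mathbb E\nu_X[\bar\gamma-\gamma_0]=-\iint(I-\Pi^f)\alpha_0\cdot\partial_y(I-\Pi^f)\gamma_0\,dy\,f(x)\,dx.$$

Expand the inner product in $y$ over the orthogonal projections $\Delta_k$. Lemma 3(i) bounds its absolute value by

$$C\sum_{k\ge0}2^k\min(N^{-a},2^{-k\beta})^2\le CN^{-a(2-1/\beta)}.$$

*Part (iv).* Under (S), replace $1/G$ by $1/f$ and $b/G^2$ by $\gamma_0/f$ in $\chi_0$. By (9), the change is $O(N^{-a}\log n)$ in $L^2$. The resulting function is

$$\sum_{k=0}^{\bar k}\Delta_k\Pi_{N_k}\alpha_0(y',x')-\Pi_N\bar\alpha(x').$$

It differs from $\alpha_0-\bar\alpha$ by at most $C(\sum_kN_k^{-a}+2^{-\bar k}+N^{-a})\le CN^{-a}$.

Under (U), substituting (4) gives exactly

$$\chi_0(w')=\Pi^f\alpha_0(y',x')-\int\Pi^f\alpha_0(y,x')\,\bar\gamma(dy,x').$$

By (7) and part (ii), this is within $CN^{-a}$ of $\alpha_0-\bar\alpha$. ∎

## Appendix B. Proofs for the Asymptotic Theory

***Proof of Lemma 2.*** At resolution $N'$, the entries of (4) are bounded by $CN'$ and have variance at most $CN'$. The same holds for the coefficients of $\Pi_{N'}(x,X)$ on each cube, and for the variables $N'\mathbf 1\{X\in\mathcal C,\ i/n<Y_j\le(i+1)/n\}$.

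Apply Bernstein's inequality with a union bound over the cubes and the grid $t\in\{i/n\}$. All these training averages are within $O_P(\sqrt{N'\log n/n})=o_P(n^{-1/6})$ of their means. The last family has means $O(1/n)$ and controls the increments between grid points, so the bound is uniform in $t$. The approximation errors are $O((N')^{-a})=o(n^{-1/6})$ because $a>1/4$.

It follows that $\|\hat\gamma_\ell-\gamma_0\|_\infty=o_P(n^{-1/6})$ and, under (S), that $\|\hat G_\ell-G\|_\infty=o_P(n^{-1/6})$. Under (U), the same inequality at resolution $N$ gives $\|\hat G_\ell-G\|_\infty=O_P(n^{-\delta/2}\sqrt{\log n})$. This suffices because $(m+1)\delta>1$.

Assumption 1 makes $g$ Lipschitz in $\zeta$ with constant $C\bar g$. A class that is Lipschitz in a bounded finite-dimensional parameter, with square-integrable envelope, has uniform sampling error $O_P(n^{-1/2})$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). The plug-in training moment is therefore within $o_P(n^{-1/6})$ of the population moment, uniformly in $\theta$. Assumption 1(ii) yields $\tilde\theta_\ell-\theta_0=o_P(n^{-1/6})$. ∎

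Write $\mathbb P_\ell$ for the average over $I_\ell$.

**Lemma 4.** *Let $T$ be a nonrandom polynomial of fixed degree with $\|T_r(w)\|\le C\bar g(w)$. Put $\chi(w')=\int\partial T(w,\eta(x))[\mathcal K(x,w')]\,dP(w)$. Then*

$$\mathbb U_\ell[T]=\mathbb P_\ell T(W,\eta(X))+(\mathbb P_\ell-P)\chi+\mathcal R,\qquad n\,\mathbb E\mathcal R^2\le\frac{CN\log^4n}{n}\to0.$$

***Proof.*** Substitute $\mathcal K=\eta+\xi$ and collect terms. Then $\mathbb U_\ell[T]-\mathbb P_\ell T(W,\eta(X))$ is the sum over $r\ge1$ of the U-statistics with kernels

$$H_r(w_0,\dots,w_r)=\frac1{r!}\partial^rT(w_0,\eta(x_0))[\xi(x_0,w_1),\dots,\xi(x_0,w_r)].$$

Each derivative has total variation at most $C\bar g(w_0)$, since $\eta$ is bounded. Let $\bar H_r=\int H_r\,dP(w_0)$. Both $H_r-\bar H_r$ and $\bar H_r$ integrate to zero in each of their arguments.

Minkowski's inequality and conditional independence give $\mathbb EH_r^2\le Cv^r$. The covariance between an entry of $\mathcal K(x,W)$ and an entry of $\mathcal K(x',W)$ is bounded in absolute value by $v$ if $x\sim x'$, and by $C$ otherwise. Expanding $\mathbb E\bar H_r^2$ as an integral of products of $r$ such covariances gives

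$$\mathbb E\bar H_r^2\le C(v^r/N+1)\le Cv^r/N.$$

A completely degenerate U-statistic of order $r$ has second moment at most $Cn^{-r}$ times that of its kernel, because terms with different index sets are uncorrelated. Since $\bar H_1=\chi-P\chi$ and $v=o(n)$,

$$\mathbb E\mathcal R^2\le C\sum_{r\ge1}\frac{v^r}{n^{r+1}}+C\sum_{r\ge2}\frac{v^r}{Nn^r}\le\frac{Cv^2}{Nn^2}.\qquad∎$$

***Proof of Proposition 1.*** Fix a fold and condition on its training sample. Put

$$\rho(x)=\|\hat\zeta_\ell(x)-\zeta_0(x)\|_\infty,\qquad \tau=\sup_x\|I-\hat G_\ell(x)^{-1}G(x)\|.$$

The function $\rho$ is bounded. On the event $\tau\le1/2$, whose probability tends to one, Lemma 4 applies to $T=T_{\ell,\theta_0}$.

For invertible $\tilde G$, summing the geometric series gives

$$\Gamma_\ell(x,\tilde\eta)=c^\top\{I-(I-\hat G_\ell^{-1}\tilde G)^{m+1}\}\tilde G^{-1}\tilde b.$$

Thus $\Gamma_\ell(x,\eta(x))=\bar\gamma(\cdot,x)+O(\tau^{m+1})$. Its derivative at $\eta(x)$ differs from that of $c^\top\tilde G^{-1}\tilde b$ by $O(\tau^m)$.

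By Assumption 1, the value and derivative of $\hat g_\ell$ at $\zeta_0(x)$ differ from those of $g$ by at most $\bar g\rho^3$ and $\bar g\rho^2$. Expand the quadratic $\hat g_\ell$ around $\zeta_0(x)$. Using Lemma 1(ii) and $\rho^2N^{-a}\le C\rho^3+N^{-2a}$, we obtain

$$T(w,\eta(x))=g(w,\zeta_0(x))+g^{(1)}(w,\zeta_0(x))[\bar\gamma-\gamma_0]+O\big(\bar g(w)\{\rho(x)^3+N^{-2a}+\tau^{m+1}\}\big).$$

The fold average of the last term is $o_P(n^{-1/2})$ by (5) and conditional Markov's inequality. The fold average of the middle term has mean $o(n^{-1/2})$ by Lemma 1(iii), and variance $O(N^{-2a}/n)$. Hence

$$\mathbb P_\ell T(W,\eta(X))=\mathbb P_\ell g(W,\zeta_0(X))+o_P(n^{-1/2}).$$

By the chain rule, the measure $\partial T(w,\eta(x))$ differs from the one whose integral defines $\chi_0$ by at most $C\bar g(w)\{\rho(x)+N^{-a}+\tau\}$ in total variation. Inequality (9) and Lemma 1(iv) give

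$$\|\chi-\phi_0\|_2\le C\log n\,(\|\rho\|_2+N^{-a}+\tau)=o_P(1),$$

since each term in parentheses decays polynomially. Conditional Chebyshev's inequality and $P\phi_0=0$ yield $(\mathbb P_\ell-P)\chi=\mathbb P_\ell\phi_0+o_P(n^{-1/2})$. Applying Lemma 4 and summing over folds proves the first claim.

For the second claim, note that $\hat\psi$ is quadratic in $\theta$. Apply Lemma 4 to the first and second $\theta$-derivatives of $T_{\ell,\theta}$ at $\theta_0$. By (9), each resulting statistic is within $O_P(n^{-1/2}\log n)$ of its conditional mean. That mean is $J_0+o_P(1)$ for the first derivative and $O(1)$ for the second. The claim follows. ∎

***Proof of Theorem 1.*** With probability tending to one, $\theta_0$ lies in the optimization ball at distance at least $n^{-1/6}/2$ from its boundary. Uniformly on that ball, Proposition 1 gives

$$\hat\psi(\theta)=\hat\psi(\theta_0)+\{J_0+o_P(1)\}(\theta-\theta_0).$$

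Comparing the objective at $\hat\theta$ and at $\theta_0$ shows that $\hat\theta-\theta_0=O_P(n^{-1/2})$. The minimizer is therefore interior with probability tending to one, and its first-order condition gives (6). The central limit theorem gives normality. All bounds used depend only on the fixed constants, which proves the uniformity statement.

For the variance, let $s_i^0$ be $\hat s_i$ with $\zeta_0$ in place of $\hat\zeta_\ell$. Jensen's inequality within each cube gives

$$\mathbb P_\ell\|\hat s-s^0\|^2\le C\,\mathbb P_\ell[\bar g^2\rho^2]=o_P(1).$$

Given all covariates and $W_i$, the summands in $s_i^0$ with $i'\ne i$ are independent and have bounded variances. Their means are $\sum_j\{\alpha_{0,j}(Y_{ij},X_{i'})-\bar\alpha_j(X_{i'})\}$. By Assumption 2 and (7), these are uniformly within $o(1)$ of $\phi_0(W_i)$. The term $i'=i$ contributes at most $C\bar g(W_i)/|\mathcal N_i|$. Therefore

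$$\mathbb E\big[\|s_i^0-\psi_0(W_i)\|^2\mid X_1,\dots,X_n\big]\le C/|\mathcal N_i|+o(1).$$

Since $\sum_{i\in I_\ell}1/|\mathcal N_i|\le N=o(n)$, we get $n^{-1}\sum_i\|\hat s_i-\psi_0(W_i)\|^2=o_P(1)$. Cauchy–Schwarz, the law of large numbers and $\hat A\to_PA_0$ give $\hat V\to_PV$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 A family of laws

In this appendix $N$ is the $d$th power of an integer, chosen below, and $a=s/d$. Put

$$M=\lfloor N^{a/\beta}\rfloor,\qquad \varepsilon=c_0N^{-a},$$

where $c_0>0$ is small. Fix a nonzero smooth $\varphi$, compactly supported in $(0,1)$, with $\int\varphi=\int u\varphi(u)\,du=0$. Fix also a nonzero smooth $\varpi$, compactly supported in $(0,1/2)\times(0,1)^{d-1}$. Let $\varpi_{\mathcal C}$ be its rescaling to the cube $\mathcal C$, with height unchanged.

For signs $\omega_{\mathcal C,i}$ and $\sigma_{\mathcal C}$, and for $x\in\mathcal C$, define

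$$h(u,x)=\varepsilon\,\varpi_{\mathcal C}(x)\sum_{i=0}^{M-1}\omega_{\mathcal C,i}\,\varphi(Mu-i),$$

$$\pi(u,v\mid x)=1+\partial_uh(u,x)+\sigma_{\mathcal C}Mh(u,x)(2v-1).\tag{10}$$

Since $\varepsilon M\le c_0$, this is a conditional density for $(Y_1,Y_2)$ on $[0,1]^2$ when $c_0$ is small. Its marginal CDFs are $u+h(u,x)$ and $v$. Write

$$\Lambda(x)=M\int h(u,x)^2du=M\varepsilon^2\|\varphi\|_2^2\,\varpi_{\mathcal C}(x)^2.$$

Using $\int h\,du=\int uh\,du=0$, direct integration gives, for moment (2),

$$\alpha_{0,1}(y,x)=\frac{1-y-h(y,x)}2+\frac{\sigma_{\mathcal C}M}6\int_y^1h(u,x)\,du,\qquad \alpha_{0,2}(y,x)=\frac{1-y}2+\sigma_{\mathcal C}\Lambda(x)\,y(1-y),$$

$$\theta_0=2\sum_{\mathcal C}\sigma_{\mathcal C}\int_{\mathcal C}\Lambda f.\tag{11}$$

For moment (1), $\theta_0$ and $\alpha_{0,1}$ are the same and $\alpha_{0,2}=0$.

Both $h$ and $M\int_y^1h$ are sums of disjointly supported smooth bumps of height $O(\varepsilon)$. The bumps have width $1/M$ in the outcome and $N^{-1/d}$ in $x$. Their Hölder norms are therefore $O(\varepsilon M^\beta)=O(c_0)$ in the outcome and $O(\varepsilon N^a)=O(c_0)$ in $x$. The latter bound also holds for $\sigma_{\mathcal C}\Lambda$, because $M\varepsilon^2\le c_0\varepsilon$. For small $c_0$, these laws thus satisfy Assumptions 1 and 2 with any covariate density taking values in $[1/2,3/2]$.

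### C.2 Proof of Theorem 2

***Part (i).*** Take $f=1$, all $\sigma_{\mathcal C}=1$, and independent uniform signs $\omega$. Let $P_*$ be the uniform law, under which $\theta_0=0$. By (11), every law (10) has the same parameter

$$\theta_1\asymp M\varepsilon^2\asymp N^{-a(2-1/\beta)}.$$

The density (10) equals one plus a signed sum of $NM$ mean-zero functions with disjoint supports. They have a common squared $L^2$ norm $\varsigma\le C\varepsilon^2M/N$. Let $\mathcal L$ be the likelihood ratio of the $n$-sample mixture to $P_*^n$. With $\omega'$ an independent copy of $\omega$,

$$\mathbb E_*\mathcal L^2=\mathbb E\Big(1+\varsigma\sum_{\mathcal C,i}\omega_{\mathcal C,i}\omega'_{\mathcal C,i}\Big)^n\le\cosh(n\varsigma)^{NM}\le\exp\big(Cc_0^4n^2N^{-1-4a+3a/\beta}\big).$$

Choose $N\asymp n^{2/(1+4a-3a/\beta)}$. For small $c_0$, the total variation distance between the mixture and $P_*^n$ is at most $1/4$. The two error probabilities of any test then sum to at least $3/4$. Applying this to the test $\{\check\theta>\theta_1/2\}$ proves the bound, since $\theta_1\asymp n^{-\lambda}$. The inequality $\lambda<1/2$ rearranges to $(4-1/\beta)s<d$.

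Now let $s=s_{\rm S}$, so that $\theta_1\asymp n^{-1/2}$. For either moment, $-A_0=12$ and the oracle score under $P_*$ is $\psi_*=(Y_1-\frac12)(Y_2-\frac12)$. Under every law (10), $\psi_*$ has mean zero and differs uniformly from that law's oracle score by $O(\varepsilon)$. If $\check\theta$ satisfied (6) uniformly, then

$$\check\theta-\frac{12}n\sum_i\psi_*(W_i)=\theta_0+o_P(n^{-1/2})$$

uniformly over these laws and $P_*$. Comparing the left side with $\theta_1/2$ would give a test whose two error probabilities tend to zero, a contradiction.

***Part (ii).*** Fix distinct $t_1,\dots,t_K\in[1/2,3/2]$. The matrix $(t_i^r)_{i,r=1}^K$ is invertible, so there are numbers $w_i$ with

$$\sum_iw_it_i=1,\qquad \sum_iw_it_i^r=0\quad(2\le r\le K).$$

Let $(\tau,\sigma)$ equal $(t_i,\operatorname{sign}w_i)$ with probability proportional to $|w_i|$. Then

$$\mathbb E[\sigma\tau]>0,\qquad \mathbb E[\sigma\tau^r]=0\quad(2\le r\le K).\tag{12}$$

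Under the first prior, draw $(\tau_{\mathcal C},\sigma_{\mathcal C})$ from this law independently across cubes, and draw uniform signs $\omega$ independently of them. Let $f=\tau_{\mathcal C}$ on the half of $\mathcal C$ that supports $\varpi_{\mathcal C}$, and $f=2-\tau_{\mathcal C}$ on the other half. Each cube has probability $1/N$. The second prior reverses every $\sigma_{\mathcal C}$.

The mixture density of the sample factors over cubes. Suppose a cube contains $k\le K$ observations, with $k_1$ in its first half. Average the product of their conditional densities (10) over $\omega$. The result has the form $B_0+\sigma_{\mathcal C}B_1$, where $B_0$ and $B_1$ depend only on the observations. Moreover, $B_1=0$ if $k_1\le1$. The factors for this cube under the two priors differ by

$$2B_1\,\mathbb E\big[\sigma\tau^{k_1}(2-\tau)^{k-k_1}\big].$$

When $k_1\ge2$, the expectation vanishes by (12). The two mixture densities therefore agree unless some cube contains more than $K$ observations. That event has probability at most $n^{K+1}N^{-K}$. Choose $N\asymp n^{1+1/K}$ so that this bound is at most $1/4$.

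By (11),

$$\theta_0=2M\varepsilon^2\|\varphi\|_2^2\|\varpi\|_2^2\cdot\frac1N\sum_{\mathcal C}\sigma_{\mathcal C}\tau_{\mathcal C}.$$

The average converges in probability to $\mathbb E[\sigma\tau]$ under the first prior and to its negative under the second. With probability tending to one, $\theta_0$ therefore has opposite signs under the two priors, and its magnitude is of order $N^{-a(2-1/\beta)}$. The mixtures are within total variation $1/4$, so applying the testing bound to the sign of $\check\theta$ proves the stated inequality.

If $s<s_{\rm U}$, then $a(2-1/\beta)<1/2$. For large $K$, the exponent $(1+1/K)a(2-1/\beta)$ is also below $1/2$, which excludes uniform root-$n$ consistency. ∎
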